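# When Is CUE Actually LATE? Exact Score Inference and a Sharp Range Condition in Overidentified IV

Claude

*Autonomous unpublished manuscript*

**Abstract.** Continuously updated GMM (CUE) and LIML are widely thought to lose their causal meaning under heterogeneous treatment effects, and the weak-instrument tests built on them are known to over-reject. We determine how much causal meaning survives. In the Gaussian IV model with ordered or independent instruments, Kleibergen's $K$ confidence set, with its usual critical value, contains a convex combination of the local average treatment effects (LATEs) with probability at least $1-\alpha$. This holds for any number of instruments, any strength, and any heterogeneity. The Anderson–Rubin and conditional likelihood ratio sets can have coverage tending to zero. Outside one knife-edge configuration, the guarantee extends to nonparametric examiner designs, uniformly in the number of examiners. The CUE and LIML estimands are themselves convex combinations of LATEs under a sharp condition on one residual covariance. In ordered designs it suffices that the LATEs span fewer than four residual standard deviations, and four cannot be increased. With a binary outcome, the sign is never reversed.

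## 1 Introduction

A researcher with many or weak instruments receives conflicting advice. Under constant effects, the standard recommendation is LIML or CUE, paired with a test that is robust to weak identification. Under heterogeneous effects, the same tools are discouraged. Kolesár (2013) shows that the LIML estimand can leave the convex hull of the LATEs. Chow and Kasahara (2026) decompose fixed-weight GMM estimands into compliance-type effects, and set CUE aside because its first-order condition contains a variance-score remainder. Vestre (2026) finds that the usual robust tests can reject the 2SLS estimand with probability approaching one.

These findings leave three questions open. When does the remainder actually push CUE out of the hull? Does a confidence set built for constant effects say anything true when effects vary? And does the answer survive without normality and homoskedasticity?

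The first answer is a range condition. Let $a$ and $b$ be the smallest and largest LATE. In designs where fixed-weight GMM has nonnegative type weights, the CUE and LIML estimands lie in $[a,b]$ whenever $Y-aD$ and $Y-bD$ are positively correlated (Proposition 2). The reason is that every point outside $[a,b]$ has a mirror image inside with a smaller criterion value. When the correlation is negative, the estimands can be anywhere outside (Proposition 4). For LIML, leaving the hull requires LATEs at least four residual standard deviations apart (Corollary 3).

The second answer is the main result, and it needs no range condition. In the Gaussian model, the $K$ confidence set of Kleibergen (2002) meets $[a,b]$ with probability at least $1-\alpha$ (Proposition 5). Heterogeneity adds noise to the score, and the usual critical value ignores that noise. Heterogeneity also tilts the score toward the hull, and we show that the tilt dominates on every sample in which the set could miss. The resulting test of an interval for the LATEs keeps the many-instrument power of LIML (Proposition 6). A version covers CUE with heteroskedastic strata (Proposition 7).

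The third answer is a uniform limit theorem for examiner designs (Proposition 8). It requires bounded outcomes and growing caseloads. It restricts neither the number of examiners nor the strength of the first stage.

The results on estimands belong to the literature that follows Imbens and Angrist (1994). Kolesár (2013) and Andrews (2019) describe how LIML and related estimands can escape the hull, and Ding and Yap (2026) give an example in which CUE has the wrong sign. We locate the boundary of that behavior. The angular parametrization in our proofs is classical; see Hillier (1990).

A second strand builds new procedures for a specified estimand. Lee (2018) treats 2SLS under strong identification, and Kleibergen and Zhan (2025) treat the CUE pseudo-true value. Yap (2025) treats the jackknife estimand with many or strong instruments. Vestre (2026) and Ding and Yap (2026) treat 2SLS with a fixed number of possibly weak instruments. Our guarantee is weaker in kind, since it concerns some convex combination of LATEs and not a specified one. In return it needs no correction for heterogeneity and holds across all these regimes. Its closest relative is the finding of Caughey, Dafoe, Li and Miratrix (2023) that randomization tests of constant effects remain valid for bounded null hypotheses. Their argument uses a statistic that is monotone in the effects, which $K$ is not.

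Section 2 gives the framework. Section 3 treats estimands, Section 4 exact inference, and Section 5 examiner designs. Section 6 revisits two published examples, and Section 7 concludes. All proofs are in the Appendix.

## 2 Framework

### 2.1 Setup and compliance types

We use the model of Chow and Kasahara (2026). There is an outcome $Y$, a binary treatment $D$, and a vector $Z$ of $L$ binary instruments. A compliance type is a response function $t=D(\cdot)$.

**Assumption 1 (LATE model).** $(Y(0),Y(1),D(\cdot))$ is independent of $Z$, with $D=D(Z)$ and $Y=Y(D)$. Every type is nondecreasing in each instrument. Potential outcomes have finite variance, $\Sigma_Z=\operatorname{Var}(Z)$ is nonsingular, and $\gamma=\operatorname{Cov}(Z,D)\neq0$.

Type $t$ has share $\theta_t$ and mean effect $\mathrm{LATE}_t$. A *complier type* has positive share and is nonconstant on the support of $Z$. The *LATE hull* is the smallest interval containing the effects of all complier types.

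In an *ordered design*, $Z_\ell=\mathbf 1\{G\ge \ell\}$ for a variable $G\in\{0,\dots,L\}$, such as examiner leniency. The procedures below are invariant to linear recoding of $Z$, so the researcher need not know the order.

### 2.2 Moment conditions

Write $X=(Y,D)'$, $e_\beta=(1,-\beta)'$, $\tilde Z=Z-\mathbb EZ$ and $\gamma_t=\operatorname{Cov}(Z,t(Z))$. Independence gives

$$g(\beta)\equiv\operatorname{Cov}(Z,Y-\beta D)=\sum_t\theta_t(\mathrm{LATE}_t-\beta)\gamma_t,\tag{1}$$

where only complier types contribute. For positive definite $2\times2$ matrices $\Lambda(Z)$, define

$$Q(\beta)=g(\beta)'\Omega(\beta)^{-1}g(\beta),\qquad \Omega(\beta)=\mathbb E\big[e_\beta'\Lambda(Z)e_\beta\,\tilde Z\tilde Z'\big].$$

Three choices of $\Lambda(Z)$ give familiar minimizers.

- **(C1)** $\mathbb E[(X-\mathbb EX)(X-\mathbb EX)'\mid Z]$ gives the demeaned CUE of Chow and Kasahara.
- **(C2)** $\operatorname{Var}(X\mid Z)$ gives CUE with weights formed from within-cell residuals.
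- **(C3)** $\operatorname{Var}(X)$ gives LIML.

In ordered designs we also consider the *joint CUE* of Hansen, Heaton and Yaron (1996). It estimates an intercept $m$ together with $\beta$ from the moments $\mathbf 1\{G=j\}(Y-m-\beta D)$.

### 2.3 Nonnegative weights at a fixed matrix

**Assumption 2 (Aligned types).** $\gamma_t'\Omega(\beta)^{-1}\gamma_{t'}\ge0$ for all $\beta$ and all complier types $t,t'$.

By (1), this says that GMM with the matrix frozen at $\Omega(\beta)^{-1}$ has nonnegative type weights whatever the type shares. It isolates the effect of continuous updating.

**Lemma 1 (Designs with aligned types).** *Under Assumption 1, Assumption 2 holds in each of these cases:*

*(a) an ordered design, with any $\Lambda(\cdot)$;*

*(b) independent instruments, with constant $\Lambda(\cdot)$;*

*(c) independent instruments and (C1), when each type responds to at most one instrument.*

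Part (a) is the known convexity of precision-weighted optimal instruments (Chen, Chen and Lewis, 2021, building on Heckman and Vytlacil, 2005). Part (c) is the diagonal specialization of Chow and Kasahara.

## 3 The CUE estimand

**Proposition 2 (Reflection into the hull).** *Let Assumptions 1 and 2 hold, and let $[a,b]$, with $a<b$, contain the LATE hull. Suppose that*

$$e_a'\Lambda(Z)e_b>0\quad\text{almost surely}.\tag{2}$$

*For every $\beta\notin[a,b]$, the point*

$$\beta^\dagger=\frac{|\beta-b|\,a+|\beta-a|\,b}{|\beta-b|+|\beta-a|}\in(a,b)$$

*satisfies $Q(\beta^\dagger)<Q(\beta)$. Hence $Q$ attains its minimum over $\mathbb R$, and every minimizer lies in $[a,b]$. In an ordered design, every joint CUE slope also lies in $[a,b]$ if (2) holds for (C2).*

The point $\beta^\dagger$ depends only on $a$, $b$ and $\beta$. The inequality can therefore be summed over covariate strata when instruments are interacted with stratum indicators.

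To interpret (2), let $\beta^{\rm LS}$ minimize $e_\beta'\Lambda e_\beta$, and let $\sigma_*^2$ be the minimum. These are the least-squares slope and residual variance associated with $\Lambda=\Lambda(Z)$. Then

$$e_a'\Lambda e_b=\sigma_*^2-\Lambda_{22}(\beta^{\rm LS}-a)(b-\beta^{\rm LS}).\tag{3}$$

**Corollary 3 (Four standard deviations; binary outcomes).** *Let Assumptions 1 and 2 hold. Parts (a) and (b) apply to (C2), to LIML, and to the joint CUE in ordered designs.*

*(a) The estimand is in the LATE hull if the hull is shorter than $4\sigma_*$ at every instrument value.*

*(b) If $Y$ is binary and all complier LATEs are nonnegative, the estimand is in $[0,1]$. If all are nonpositive, it is in $[-1,0]$.*

*(c) For (C1), part (a) holds with $4$ replaced by $2/\max(\mathbb ED,1-\mathbb ED)$.*

No bound on the estimand remains once the covariance in (2) turns negative.

**Proposition 4 (Sharpness).** *Let $\Lambda\succ0$ have $\Lambda_{22}\le1/4$, and let $a<b$ satisfy $e_a'\Lambda e_b<0$. Fix any $\beta_0\notin[a,b]$. There is a sequence of ordered designs with two instruments and LATE hull $[a,b]$ along which, for each of (C1)–(C3), $\Lambda(Z)\to\Lambda$ and the estimand converges to $\beta_0$.*

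Take $\Lambda_{22}=1/4$ and $\beta^{\rm LS}=(a+b)/2$ in (3). Proposition 4 then applies as soon as $b-a>4\sigma_*$, so the constant four is sharp.

## 4 The score confidence set

### 4.1 The Gaussian model

The standard model for weak-instrument inference observes an $L\times2$ matrix $\hat R=(\hat\rho,\hat\pi)$ of standardized reduced-form and first-stage coefficients. Its rows are independent and normal, with known covariance $\Lambda\succ0$. Its mean $R=(\rho,\pi)$ satisfies $Re_\beta=\sqrt n\,\Sigma_Z^{-1/2}g(\beta)$. Constant effects would make $\rho$ proportional to $\pi$. We leave $R$ unrestricted.

Let $\sigma_\beta^2=e_\beta'\Lambda e_\beta$. Let $f_\beta$ satisfy $f_\beta'\Lambda e_\beta=0$, $f_\beta'\Lambda f_\beta=1$ and $\det(e_\beta,f_\beta)>0$. Put

$$S(\beta)=\hat Re_\beta/\sigma_\beta,\qquad T(\beta)=\hat Rf_\beta,\qquad K(\beta)=\frac{S(\beta)'T(\beta)}{\|T(\beta)\|}.$$

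Throughout, a statistic is set to zero where it is undefined. The sample CUE criterion is $\|S(\beta)\|^2$, and $K(\beta)^2$ is Kleibergen's score statistic. With $z=\Phi^{-1}(1-\alpha/2)$, the usual confidence set is

$$\mathcal C=\{\beta:|K(\beta)|\le z\}.$$

**Definition 1.** An interval $[a,b]$, with $a\le b$, is a *bracket* if $(\rho-a\pi)'(b\pi-\rho)\ge0$.

By (1), any interval containing the LATE hull is a bracket when Assumption 2 holds for constant $\Lambda$. This covers ordered and independent instruments.

Brackets also have a purely statistical description. For $\pi\ne0$, let $\beta^{\rm 2SLS}=\pi'\rho/\|\pi\|^2$ and $\varsigma=\|\rho-\beta^{\rm 2SLS}\pi\|/\|\pi\|$. With independent instruments, $\varsigma$ is the standard deviation of the Wald estimands under the 2SLS weights. Expanding the inner product shows that $[a,b]$ is a bracket exactly when

$$(\beta^{\rm 2SLS}-a)(b-\beta^{\rm 2SLS})\ge\varsigma^2.\tag{4}$$

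This has the form of the variance inequality of Bhatia and Davis (2000).

### 4.2 Coverage under arbitrary heterogeneity

**Proposition 5 (Exact coverage).** *Fix any $L$ and $R$.*

*(a) If $[a,b]$ is a bracket, then for every $\Lambda\succ0$,*

$$\mathbb P\big(\mathcal C\cap[a,b]\ne\emptyset\big)\ge1-\alpha.$$

*(b) If $[a,b]$ is not a bracket, the infimum of this probability over $\Lambda\succ0$ is zero.*

Taking $[a,b]$ to be the LATE hull shows that $\mathcal C$ contains a convex combination of LATEs with probability at least $1-\alpha$. Taking the shortest bracket gives a statement about 2SLS:

$$\mathbb P\big(\operatorname{dist}(\beta^{\rm 2SLS},\mathcal C)\le\varsigma\big)\ge1-\alpha.$$

This second statement does not require valid instruments. By part (b), no smaller multiple of $\varsigma$ works.

*Remark 1.* The set $\mathcal C$ contains the maximizer of the CUE criterion as well as its minimizer. The extra component is usually regarded as a defect (see Mikusheva, 2010), but it must be kept here. When $e_a'\Lambda e_b\le0$, one of the two stationary points lies in $[a,b]$ in every sample. Such wide intervals are never rejected, which agrees with Proposition 4.

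*Remark 2.* The sets of Anderson and Rubin (1949) and Moreira (2003) have no such guarantee. Fix $R$ with $\varsigma>0$ and scale $\Lambda$ to zero. The Anderson–Rubin set is empty with probability tending to one. The conditional likelihood ratio set lies in $\{\beta:\|S(\beta)\|^2-\inf\|S\|^2\le\chi^2_{L,1-\alpha}\}$, so it collapses to the LIML estimand. The proof of Proposition 4 places that point outside the hull.

### 4.3 Power

Proposition 5 gives a level-$\alpha$ test of the hypothesis that all complier LATEs lie in $[a,b]$: reject when $\mathcal C$ misses the interval. For intervals satisfying (2), allowing heterogeneity under the null costs no local power.

**Proposition 6 (LIML power is retained).** *Fix $\Lambda$, $h\in\mathbb R$, and $a<b$ with $e_a'\Lambda e_b>0$. Let $L$ and $\pi$ vary so that*

$$s^2\equiv\frac{\sigma_a^2}{\|\pi\|^2}+\frac{L\det\Lambda}{\|\pi\|^4}\to0,$$

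*and let $\rho=(a-hs)\pi$. Then $\mathbb P(\mathcal C\cap[a,b]=\emptyset)\to\Phi(h-z)$.*

Here $s^2$ is the many-instrument variance of LIML with known $\Lambda$ (Bekker, 1994). For bias-corrected 2SLS, its second term is multiplied by $(1+\varrho^2)/(1-\varrho^2)$, where $\varrho$ is the correlation between the structural and first-stage errors (see Kolesár, 2018). That factor is unbounded, and a test of the interval hypothesis need not pay it.

### 4.4 Heteroskedastic strata

Now take independent Gaussian models indexed by strata $x$, each with its own $L_x$, $R_x$ and $\Lambda_x$. The CUE criterion is $\sum_x\|S_x(\beta)\|^2$. The signed GMM score statistic of Kleibergen (2005) is

$$K=\frac1\tau\sum_xd_xS_x'T_x,\qquad \tau^2=\sum_xd_x^2\|T_x\|^2,\qquad d_x=\frac{\sqrt{\det\Lambda_x}}{e_\beta'\Lambda_xe_\beta},$$

with all terms evaluated at $\beta$.

**Proposition 7 (Stratified score test).** *Suppose that, in every stratum, $[a,b]$ is a bracket and $e_a'\Lambda_xe_b>0$. Put $r_x=(b-a)\sqrt{\det\Lambda_x}/(e_a'\Lambda_xe_b)$. Each of the events*

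$$\{K(a)<-z,\ \tau(a)\ge z\max_xd_x(a)r_x\},\qquad \{K(b)>z,\ \tau(b)\ge z\max_xd_x(b)r_x\}$$

*has probability at most $\alpha/2$.*

The covariance condition and the thresholds for $\tau$ are computable from the hypothesized interval. For fixed strata, the thresholds stop binding as the instruments become numerous or strong.

## 5 Examiner designs

The common covariance in Section 4.1 is less restrictive than it appears. Under random assignment, only compliers make the law of $(Y,D)$ differ across examiners. Weak identification therefore forces approximate homoskedasticity.

**Assumption 3 (Examiner sampling).** Examiner $j\in\{0,\dots,L\}$ receives $n_j$ cases. All $n=\sum_jn_j$ cases are independent draws from one population, in which $D(j)$ is nondecreasing in $j$ and $\mathbb P(D(L)>D(0))>0$. For fixed constants $\bar c,\kappa>0$, we have $|Y(d)|\le\bar c$ and $\Lambda_j\equiv\operatorname{Var}(X\mid G=j)\succeq\kappa I$.

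Let $\bar X_j$ and $\hat\Lambda_j$ be the sample mean and unbiased sample covariance for examiner $j$, and let $\bar X$ be the overall mean. Let $\hat R$ have rows $\sqrt{n_j}(\bar X_j-\bar X)'$. Following the grouped-data approach of Bekker and van der Ploeg (2005), set

$$\hat\Lambda=\frac1L\sum_j\Big(1-\frac{n_j}n\Big)\hat\Lambda_j.$$

Form $\hat S$ and $\hat T$ from $(\hat R,\hat\Lambda)$ as in Section 4.1, and define

$$\hat K=\frac{\hat S'\hat T}{\big(\sum_j\hat v_j\hat T_j^2\big)^{1/2}},\qquad \hat v_j=\frac{e_\beta'\hat\Lambda_je_\beta}{e_\beta'\hat\Lambda e_\beta},\qquad \hat{\mathcal C}=\{\beta:|\hat K(\beta)|\le z\}.$$

The denominator allows for heteroskedasticity and has no term for effect heterogeneity. Brackets, $\beta^{\rm 2SLS}$ and $\varsigma$ now refer to $R=\mathbb E\hat R$, and $\Lambda=\mathbb E\hat\Lambda$. Any interval containing the LATE hull is a bracket, because the inner product in Definition 1 is $n$ times a covariance of two nondecreasing sequences.

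**Proposition 8 (Uniform coverage).** *Fix $\bar c,\kappa,\bar b,\eta>0$. Take any sequence of designs satisfying Assumption 3 with $\min_jn_j\to\infty$. Take any brackets $[a,b]\subset[-\bar b,\bar b]$, each satisfying at least one of*

$$\text{(i)}\ \ |e_a'\Lambda e_b|\ge\eta,\qquad\qquad \text{(ii)}\ \ (\beta^{\rm 2SLS}-a)(b-\beta^{\rm 2SLS})\ge(1+\eta)\varsigma^2.$$

*Then $\liminf\mathbb P(\hat{\mathcal C}\cap[a,b]\ne\emptyset)\ge1-\alpha$.*

The population and $L$ may change arbitrarily along the sequence. The only brackets excluded are those near equality in both (2) and (4). Extending the LATE hull at either end by a fraction $\eta$ of its length always gives (ii).

With a binary outcome, $[-1,0]$ satisfies (i) for some $\eta$ depending only on $\kappa$. This follows from the proof of Corollary 3(b) and compactness. Concluding that some complier group benefits whenever $\hat{\mathcal C}$ misses $[-1,0]$ therefore has asymptotic error probability at most $\alpha$.

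## 6 Applications

The comparisons here use published numbers only.

In the sign-reversal example of Ding and Yap (2026), the two LATEs are 0 and 2, and the outcome noise has standard deviation 0.08. The LATEs are more than ten residual standard deviations apart. The stratum least-squares slopes, about 0.51 and 0.95, lie between them. By (3), a failure of (2) requires both a wide range and such an interior slope.

For Tennessee STAR, Chow and Kasahara (2026) report school-level estimates from $-0.93$ to $0.90$ grade standard deviations. Suppose that range were the LATE hull. In a school with equal arms, (2) would then hold whenever the residual standard deviation exceeds 0.46. Their weighting matrix is clustered, so this calculation indicates magnitudes and does not verify the condition for their estimate.

## 7 Conclusion

In designs with aligned types, the variance-score remainder cannot move CUE out of the LATE hull until heterogeneity crosses an explicit threshold. In the Gaussian model, the score confidence set keeps a causal guarantee on both sides of that threshold. A researcher who wants to know whether any complier effect is positive, or exceeds a given level, can use these tools with a suitably bounded null interval and keep their efficiency.

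A researcher who needs a particular weighted average still requires a method designed for that target. Clustered sampling, bounded caseloads and unrestricted reduced-form covariance matrices are not covered here.

# Appendix

## A Proofs for Sections 2 and 3

### A.1 Proof of Lemma 1

(a) Put $v=e_\beta'\Lambda(Z)e_\beta$, and let $w$ be the law of $G$ reweighted by $1/v$. The function $h=(t-\mathbb E_wt)/v$ has mean zero under the original law. The design is saturated, so $h=k'\tilde Z$ for some vector $k$. Then $\Omega(\beta)k=\mathbb E[vh\tilde Z]=\gamma_t$, and

$$\gamma_{t'}'\Omega(\beta)^{-1}\gamma_t=\mathbb E[t'h]=\mathbb E[1/v]\operatorname{Cov}_w(t,t').$$

This is nonnegative because both types are nondecreasing in $G$.

(b), (c) Independence and monotonicity make every entry of $\gamma_t$ nonnegative, so it suffices that $\Omega(\beta)$ be diagonal. In (b) it is proportional to $\Sigma_Z$. In (c), conditioning on type shows that $e_\beta'\Lambda(Z)e_\beta$ is a sum of functions of single coordinates of $Z$. Each is orthogonal to $\tilde Z_\ell\tilde Z_k$ for $\ell\ne k$. ∎

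### A.2 Proof of Proposition 2

Let $u=|\beta-b|$ and $v=|\beta-a|$. Then

$$ue_a-ve_b=\pm(b-a)e_\beta,\qquad ue_a+ve_b=(u+v)e_{\beta^\dagger}.$$

Let $\Omega_\pm$ denote $\Omega$ with $ue_a\pm ve_b$ in place of $e_\beta$. By (2),

$$\Omega_+-\Omega_-=4uv\,\mathbb E[e_a'\Lambda(Z)e_b\,\tilde Z\tilde Z']\succ0.$$

By (1), $A=g(a)$ and $B=-g(b)$ are nonnegative combinations of the $\gamma_t$. Assumption 2 gives $A'\Omega_+^{-1}B\ge0$. Since $A+B=(b-a)\gamma\ne0$, this also implies $uA+vB\ne0$. The criterion is unchanged by rescaling $e_\beta$, so

$$\begin{aligned}Q(\beta^\dagger)&=(uA-vB)'\Omega_+^{-1}(uA-vB)\\&\le(uA+vB)'\Omega_+^{-1}(uA+vB)\\&<(uA+vB)'\Omega_-^{-1}(uA+vB)=Q(\beta).\end{aligned}$$

Continuity of $Q$ on $[a,b]$ gives a minimizer.

The joint CUE criterion is $\sum_j\mathbb P(G=j)\,r_j^2/(r_j^2+s_j^2)$, where $r_j$ and $s_j^2$ are the mean and variance of the residual in cell $j$. Put $A_j=\mathbb E[Y-aD\mid G=j]$ and $B_j=\mathbb E[bD-Y\mid G=j]$. Both are nondecreasing in $j$. Hence $uA_j-vB_j=\psi(uA_j+vB_j)$ for a 1-Lipschitz function $\psi$ on $\mathbb R$.

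After rescaling, a residual with slope $\beta$ has cell means $uA_j+vB_j-m$ for some $m$, and these are not all zero. Compare it with the residual $(ue_a+ve_b)'X-\psi(m)$, which has slope $\beta^\dagger$. Every $|r_j|$ weakly falls, and by (2) every $s_j^2$ strictly rises. The criterion strictly falls. ∎

### A.3 Proof of Corollary 3

A one-point hull is the unique zero of the criterion, so assume $a<b$. By (3),

$$e_a'\Lambda e_b\ge\sigma_*^2-\Lambda_{22}(b-a)^2/4.$$

We have $\Lambda_{22}\le1/4$ for (C2) and (C3), and $\Lambda_{22}\le\max(\mathbb ED,1-\mathbb ED)^2$ for (C1). This proves (a) and (c).

For binary $Y$, conditionally on $Z$ or unconditionally,

$$\operatorname{Cov}(Y,Y\mp D)=\operatorname{Var}(Y)\big\{1\mp(\mathbb E[D\mid Y=1]-\mathbb E[D\mid Y=0])\big\}.$$

Nonsingularity of the covariance matrix excludes $D=Y$ and $D=1-Y$, so both expressions are positive. Thus $[0,1]$ and $[-1,0]$ satisfy (2). ∎

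### A.4 Proof of Proposition 4

Let $k=-e_a'\Lambda e_b>0$ and $s=(a-\beta_0)/(b-\beta_0)$. Then $s>0$ and $s\ne1$. Define $w_1,w_2>0$ by

$$w_1^2=e_b'\Lambda e_b+k/s,\qquad w_2^2=e_a'\Lambda e_a+ks.$$

Let $G$ take the values $0,1,2$ with probabilities $\epsilon,1-2\epsilon,\epsilon$. Give the types $\mathbf 1\{G\ge1\}$ and $\mathbf 1\{G\ge2\}$ shares $\epsilon w_1$ and $\epsilon w_2$, and effects $a$ and $b$. Split the remaining population into always-takers and never-takers in proportions $p$ and $1-p$, where $p(1-p)=\Lambda_{22}$, and give them effect $\beta^{\rm LS}$. Let $Y(0)=\pm\sigma_*$ with equal probability, independently of type.

As $\epsilon\to0$, each version of $\Lambda(Z)$ tends to $\Lambda$ in every cell, and $\Sigma_Z/\epsilon\to I$. Write $u=b-\beta$ and $v=a-\beta$, so that $g(\beta)=\epsilon\Sigma_Z(w_1v,w_2u)'$. Uniformly in $\beta$,

$$\frac{Q(\beta)}{\epsilon^3}\to\frac{w_1^2v^2+w_2^2u^2}{e_\beta'\Lambda e_\beta}=(b-a)^2+\frac{k(su-v)^2}{s\,e_\beta'\Lambda e_\beta}.$$

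The equality uses $(b-a)e_\beta=ue_a-ve_b$. The last term vanishes only at $\beta_0$ and has a positive limit as $|\beta|\to\infty$. Hence the minimizers converge to $\beta_0$. ∎

## B Proofs for Section 4

Write $S,T,K$ for the values at $a$, and put $\mu=\mathbb ES$ and $\nu=\mathbb ET$. The vectors $S$ and $T$ are independent normals with identity covariance.

The pairs $(e_\beta/\sigma_\beta,f_\beta)$ are positively oriented $\Lambda$-orthonormal bases. For $\beta\ge a$, therefore,

$$S(\beta)=S\cos\vartheta-T\sin\vartheta,\qquad T(\beta)=S\sin\vartheta+T\cos\vartheta,\tag{B.1}$$

where $\vartheta=\vartheta(\beta)\in[0,\pi)$ is continuous and

$$\cos\vartheta=\frac{e_a'\Lambda e_\beta}{\sigma_a\sigma_\beta},\qquad\sin\vartheta=\frac{(\beta-a)\sqrt{\det\Lambda}}{\sigma_a\sigma_\beta}.$$

Put $\phi=\vartheta(b)$.

### B.1 Two lemmas

**Lemma B.1 (Geometry of a miss).** *Let $\hat R$ be any matrix with $S(\beta)'T(\beta)<0$ throughout $[a,b]$. Then*

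$$\phi<\pi/2,\qquad\|T\|\ge|K|\tan\phi,\qquad\|S(b)\|\ge\|S(a)\|.$$

*Proof.* By (B.1), the inner product equals

$$N(\vartheta)=S'T\cos2\vartheta-\tfrac12(\|T\|^2-\|S\|^2)\sin2\vartheta.\tag{B.2}$$

It is negative on $[0,\phi]$. Since $N(\pi/2)=-N(0)$, we have $\phi<\pi/2$. Using $\|S\|^2\ge K^2$,

$$0>N(\phi)\ge(K\cos\phi-\|T\|\sin\phi)(K\sin\phi+\|T\|\cos\phi).$$

The first factor is negative because $K<0$. The second is therefore positive, which gives the second claim. The third follows because the derivative of $\|S(\beta)\|^2$ in $\vartheta$ is $-2N(\vartheta)$. ∎

**Lemma B.2 (Tail bound).** *Let $S_x\sim N(\mu_x,I)$ and $T_x\sim N(\nu_x,I)$ be finitely many independent vectors. Let $d_x>0$ and $r_x\ge0$, and suppose $r_x\mu_x'\nu_x\ge\|\mu_x\|^2$ for every $x$. With $K$ and $\tau$ as in Section 4.4 and any $z>0$,*

$$\mathbb P\big(K\le-z,\ \tau\ge z\max_xd_xr_x\big)\le\Phi(-z).$$

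*Proof.* Given the $T_x$, the statistic $K$ is $N(W,1)$, where $W=\sum_xd_x\mu_x'T_x/\tau$. For each $x$ with $\mu_x\ne0$, let $U_x=\mu_x'T_x/\|\mu_x\|$. This is normal with variance one and mean $m_x\ge\|\mu_x\|/r_x$.

Condition on every $|U_x|$ and on the part of every $T_x$ orthogonal to $\mu_x$. This fixes $\tau$, and we may assume $\tau\ge z\max_xd_xr_x$. Now

$$W=\sum_xs_xy_x,\qquad y_x=d_x\|\mu_x\||U_x|/\tau,$$

where the signs $s_x$ of the $U_x$ are conditionally independent. The odds of $s_x=1$ are

$$e^{2m_x|U_x|}\ge e^{2y_x\tau/(d_xr_x)}\ge e^{2zy_x}.$$

The function $\Phi(-z-W)$ is nonincreasing in each sign. Lowering the odds to $e^{2zy_x}$ can therefore only increase its expectation.

Under the lowered odds, pair each sign vector with its negative. If $W=y\ge0$ at one member of a pair, that member is $e^{2zy}$ times as likely as the other, at which $W=-y$. Since $\Phi'(z-u)=e^{2zu}\Phi'(z+u)$, integration over $u\in[0,y]$ gives

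$$\Phi(-z+y)-\Phi(-z)\le e^{2zy}\{\Phi(-z)-\Phi(-z-y)\}.$$

So the mean of $\Phi(-z-W)$ within each pair is at most $\Phi(-z)$. Averaging completes the proof. ∎

### B.2 Proof of Proposition 5

(a) If $\mathcal C$ misses $[a,b]$, the continuous function $S(\beta)'T(\beta)$ has no zero there. Then either $K<-z$ throughout the interval or $K>z$ throughout. Call these events $E_-$ and $E_+$. Replacing $Y$ by $-Y$ and $[a,b]$ by $[-b,-a]$ exchanges them and preserves brackets. It suffices to show that $\mathbb P(E_-)\le\alpha/2$.

By Lemma B.1, $E_-$ is empty if $\phi\ge\pi/2$. Otherwise,

$$E_-\subset\{K\le-z,\ \|T\|\ge z\tan\phi\}.$$

By (B.1), the bracket condition is $\mu'(\mu\cos\phi-\nu\sin\phi)\le0$, that is, $\mu'\nu\tan\phi\ge\|\mu\|^2$. Apply Lemma B.2 with one stratum, $d=1$ and $r=\tan\phi$.

(b) Let $M=R'R$. Failure of the bracket condition means $e_a'Me_b>0$. Then $e_a'Me_a>0$, and by linearity $e_a'Me_\beta>0$ on $[a,b]$. Choose $\beta_1<a$ close enough to $a$ that $e_{\beta_1}'Me_\beta>0$ on $[a,b]$.

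Let $w=(\beta_1,1)'$ and $\Lambda_1=M+ww'$. This matrix is positive definite, because $w'e_{\beta_1}=0$ and $Me_{\beta_1}\ne0$. With $f_\beta$ defined from $\Lambda_1$,

$$e_\beta'Mf_\beta=-(w'e_\beta)(w'f_\beta).$$

The first factor is nonzero on $[a,b]$. If the second vanished, $f_\beta$ would be proportional to $e_{\beta_1}$. That would force $0=e_{\beta_1}'\Lambda_1e_\beta=e_{\beta_1}'Me_\beta$, a contradiction.

Now take $\Lambda=\epsilon^2\Lambda_1$ and let $\epsilon\to0$. Then $\epsilon|K(\beta)|$ converges in probability, uniformly on $[a,b]$, to a positive continuous function. ∎

### B.3 Proof of Proposition 6

Let $\lambda=\|\pi\|^2\sigma_a^2/\det\Lambda$. The condition $s\to0$ gives $\lambda\to\infty$ and $L=o(\lambda^2)$. Both $\mu$ and $\nu$ are multiples of the unit vector $\pi/\|\pi\|$, with coefficients $-h\sqrt{1+L/\lambda}$ and $\sqrt\lambda\,(1+o(1))$.

It follows that $\|T\|^2/(\lambda+L)\to1$ and $\mu'T/\|T\|\to-h$ in probability. Hence $K\Rightarrow N(-h,1)$. Also,

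$$\Delta\equiv\|T\|^2-\|S\|^2=\lambda(1+o_p(1)),\qquad N(0)=o_p(\lambda).$$

By (B.2), $N(\vartheta)-N(0)=-\sin\vartheta\cos\vartheta\,\{\Delta+2N(0)\tan\vartheta\}$. The angle $\phi\in(0,\pi/2)$ is fixed. So, with probability tending to one, $N(\vartheta)\le N(0)$ on $[0,\phi]$ and $N(\phi)<0$.

The second inequality rules out $E_+$. If $K(a)<-z$, the first makes $N$ negative on $[0,\phi]$. Then $\|T(\beta)\|^2$, whose derivative in $\vartheta$ is $2N$, decreases, and $K(\beta)\le K(a)$ throughout $[a,b]$. The probability of a miss is therefore $\mathbb P(K(a)<-z)+o(1)$. ∎

### B.4 Proof of Proposition 7

In each stratum $r_x=\tan\phi_x$, so the bracket condition gives $r_x\mu_x'\nu_x\ge\|\mu_x\|^2$. Lemma B.2 bounds the first event. Replacing $Y$ by $-Y$ bounds the second. ∎

## C Proof of Proposition 8

As in B.2, it suffices to show that $\limsup\mathbb P(E_-)\le\Phi(-z)$, where $E_-=\{\hat K<-z\text{ on }[a,b]\}$. We pass to subsequences freely. Let $\underline n=\min_jn_j$, and let $c,C$ denote positive constants that do not vary along the sequence.

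*Step 1: Three preliminary facts.* Let $\mathcal E$ have the independent rows $\varepsilon_j'=\sqrt{n_j}(\bar X_j-\mathbb E\bar X_j)'$, and let $q_j=\sqrt{n_j/n}$. Then $\hat R=R+(I-qq')\mathcal E$, with $q'R=0$ and $q'\mathcal E=O_p(1)$.

The $\hat\Lambda_j$ are bounded, independent and unbiased, with $\mathbb E\|\hat\Lambda_j-\Lambda_j\|^2\le C/\underline n$. Hence $\hat\Lambda-\Lambda=O_p((L\underline n)^{-1/2})$, and

$$\hat M\equiv\hat R'\hat R-L\hat\Lambda=R'R+R'\mathcal E+\mathcal E'R+\sum_j(\varepsilon_j\varepsilon_j'-\Lambda_j)+O_p(1)+o_p(\sqrt L).\tag{C.1}$$

In particular, $\hat M-R'R=O_p(\|R\|+\sqrt L)$.

Next, let $p_j=\mathbb ED(j)$. A case has the same $(Y,D)$ under examiners $j$ and $k$ except with probability $|p_j-p_k|$. Thus $\|\Lambda_j-\Lambda_k\|\le C|p_j-p_k|$. The matrix $\Lambda$ averages the $\Lambda_k$ with weights at most $1/L$. With $\bar p=\sum_jn_jp_j/n$, it follows that

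$$\sum_j\|\Lambda_j-\Lambda\|^2\le\frac CL\sum_{j,k}(p_j-p_k)^2\le C\sum_j(p_j-\bar p)^2\le\frac{C\|R\|^2}{\underline n}.\tag{C.2}$$

Finally, we can construct $\varepsilon_j^*\sim N(0,\Lambda_j)$, with the pairs $(\varepsilon_j,\varepsilon_j^*)$ independent across $j$, such that

$$\max_j\mathbb E\|\varepsilon_j-\varepsilon_j^*\|^4\to0.\tag{C.3}$$

To see this, take any sequence of indices $j$ and a subsequence on which $\Lambda_j$ converges. The Lindeberg theorem and bounded sixth moments show that the order-four Wasserstein distance from $\varepsilon_j$ to $N(0,\Lambda_j)$ tends to zero. Optimal couplings then give (C.3).

*Step 2: The sign of the signal.* Let $e=e_a/\sigma_a$ and $f=f_a$ be defined from $\Lambda$. Hats denote the versions defined from $\hat\Lambda$. Put

$$\mu=Re,\quad\nu=Rf,\quad\bar\tau^2=\|\nu\|^2+L,\quad A=Re_a,\quad B=-Re_b.$$

Then $\|R\|^2\le C(\|\mu\|^2+\|\nu\|^2)$ and $\hat f-f=o_p(1)$. Since $e'\hat\Lambda\hat f=0$,

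$$\hat K(a)=\frac{e'\hat M\hat f}{\big(\sum_je'\hat\Lambda_je\;\hat T_j^2\big)^{1/2}}.\tag{C.4}$$

On $E_-$, Lemma B.1 gives $\cos\hat\phi>0$. If $a<b$, the rotation (B.1) and the bracket condition $A'B\ge0$ give, on $E_-$,

$$\mu'R\hat f=\frac{\|A\|^2\cos\hat\phi/\hat\sigma_a+A'B/\hat\sigma_b}{\sigma_a\sin\hat\phi}\ge c\,(\|A\|^2\cos\hat\phi+A'B)\ge0.\tag{C.5}$$

If $a=b$, the bracket condition gives $\mu=0$. Along a subsequence, one of the next three cases holds.

*Step 3: $\|\mu\|$ and $\bar\tau$ are bounded.* We may take $L$ constant and $R,q,\Lambda,a,b$ convergent. The limiting interval is a bracket. By (C.2), $\Lambda_j-\Lambda\to0$ and $\hat v_j\to1$ in probability for every $j$. So $(\hat S(a),\hat T(a))$ converges in law to the Gaussian pair of Appendix B, on the $L$-dimensional space orthogonal to the limit of $q$.

By Lemma B.1,

$$E_-\subset\big\{\hat K(a)\le-z,\ \|\hat T(a)\|^2\cos\hat\phi\ge|\hat S(a)'\hat T(a)|\sin\hat\phi\big\}.$$

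The portmanteau theorem gives

$$\limsup\mathbb P(E_-)\le\mathbb P(K\le-z,\ \|T\|\cos\phi\ge z\sin\phi).$$

This is zero if $\phi\ge\pi/2$. Otherwise it is at most $\Phi(-z)$ by Lemma B.2.

*Step 4: $\bar\tau\to\infty$ and $\|\mu\|=o(\bar\tau)$.* Put $\xi_j=e'\varepsilon_j^*$ and $v_j=e'\Lambda_je$. Write $f'\varepsilon_j^*=k_j\xi_j+\zeta_j$, where $k_j=e'\Lambda_jf/v_j$ and $\zeta_j$ is independent of $\xi_j$. The variances of $\xi_j$ and $\zeta_j$ are bounded above and away from zero. Since $e'\Lambda f=0$, (C.2) gives $\sum_jk_j^2=o(\bar\tau^2)$.

In $e'(\hat M-R'R)\hat f$, each of the following changes costs $o_p(\bar\tau)$:

- replacing $\hat f$ by $f$;
- replacing $\varepsilon_j$ by $\varepsilon_j^*$ in (C.1), since by (C.3) the difference has mean zero and variance $o(\bar\tau^2)$;
- dropping $\sum_j\mu_jf'\varepsilon_j^*$ and $\sum_jk_j(\xi_j^2-v_j)$.

With $w_j=\nu_j+\zeta_j$, the numerator of (C.4) is therefore

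$$\mu'R\hat f+\sum_j\xi_jw_j+o_p(\bar\tau).$$

Let $V=\sum_jv_jw_j^2$. Its mean is of exact order $\bar\tau^2$, and its variance is $O(\bar\tau^2)$. The bounds above give $\|\hat T(a)-w\|=o_p(\bar\tau)$. By Cauchy–Schwarz,

$$\mathbb E\sum_j|e'\hat\Lambda_je-v_j|\,w_j^2\le C\bar\tau^2/\sqrt{\underline n}.$$

So the denominator of (C.4) is $\sqrt V(1+o_p(1))$. By (C.5), $E_-$ implies

$$\sum_j\xi_jw_j/\sqrt V+o_p(1)<-z.$$

Given $w$, the leading term is exactly standard normal. Hence $\limsup\mathbb P(E_-)\le\Phi(-z)$.

*Step 5: $\|\mu\|\to\infty$ and $\bar\tau=O(\|\mu\|)$.* Here $a<b$, $\|A\|$ has the same order as $\|\mu\|$, and $\hat M=R'R+O_p(\|A\|)$. Suppose that $\mathbb P(E_-)$ stays bounded away from zero. By (C.5), on $E_-$ the numerator of (C.4) is at least

$$c\,(\|A\|^2\cos\hat\phi+A'B)-O_p(\|A\|).\tag{C.6}$$

Under (i), $|\cos\hat\phi|\ge c$ with probability tending to one, and $\cos\hat\phi>0$ on $E_-$.

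Under (ii), use the last claim of Lemma B.1 and the identity $\|\hat S(\beta)\|^2-L=e_\beta'\hat Me_\beta/\hat\sigma_\beta^2$. On $E_-$ they give

$$\|B\|^2/\hat\sigma_b^2\ge\|A\|^2/\hat\sigma_a^2-O_p(\|A\|).$$

Since $A$ and $B$ are nonrandom, eventually $\|B\|\ge c\|A\|$. Also $\|B\|\le C\|R\|\le C\|A\|$. The quantity $\varsigma\|\pi\|$ is the distance from $A$ to the span of $A+B$, so (ii) reads

$$A'B\ge\eta\,\frac{\|A\|^2\|B\|^2-(A'B)^2}{\|A+B\|^2}.$$

This forces $A'B\ge c\|A\|^2$.

Under either condition, (C.6) is positive on $E_-$ outside an event of vanishing probability. That contradicts $\hat K(a)<-z$. Hence $\mathbb P(E_-)\to0$. ∎
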